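\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Ev}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\inwords}{\noindent\emph{Interpretation.}\ }

\begin{document}

\title{The Asymptotic Price of Feedback in Rate-Limited Attacks on Anchored Clocks Is $(1+\sqrt2)^{\sqrt2}/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A GNSS spoofer that reads the defender's measurements need not commit to an attack. It can drag a clock while the noise hides the drag, drag it back when the noise stops helping, and try again. Provan and Zhu certify timing monitors by the Kullback--Leibler evidence of a preplanned attack, and leave open both adaptive attackers and a single detector for all profiles. We settle both questions, to first order in the logarithm of the false-alarm period $B$, for Gaussian noise, a symmetric rate limit and anchored clocks, that is, clocks whose constant biases remain visible. Against the best detector, the biases that a feedback attacker can reach before the first alarm are those of evidence up to $(\kappa+o(1))\log B$, where $\kappa=(1+\sqrt2)^{\sqrt2}/2\approx1.739$. The constant is $1$ without feedback and $4$ with advance knowledge of the noise. These constants do not depend on the number of clocks, the plant or the monitors, and the signature of the bias may be nonlinear. One windowed chi-squared detector attains all three bounds, over an unlimited horizon. The matching attacks defeat every detector with the same false-alarm guarantee, whatever its memory. For anchored linear systems, this determines the optimal protection level, including the constant in its $(\log B)^{1/3}$ growth.
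\end{abstract}

\section{Introduction}

A spoofer that has captured the GNSS receiver of a phasor measurement unit (PMU) can shift the reported phase by dragging the receiver's clock~\cite{shepard}. The drag must be slow, or the receiver loses lock. This rate limit gives the defender time to notice the attack before the bias becomes unsafe.

Provan and Zhu~\cite{pz} measure what the defender can notice by the \emph{evidence}, the Kullback--Leibler (KL) divergence that a preplanned attack induces in the record. At one false alarm per $B$ frames, they ask for $\log B$ nats of evidence. They also show that a trusted reference \emph{anchors} a clock: the evidence of a given bias stays bounded away from zero however long the attacker waits. When that bound exceeds the threshold, their safe audit period is infinite.

They note two restrictions. The detector is matched to the attack, and the attacker observes nothing. An operator needs a guarantee without either: \emph{how much evidence must an unsafe bias carry, so that one detector raises its alarm in time against every attacker that watches the data?}

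\emph{Approach.} We take the outcome of the race between attack and alarm as the payoff. The defender chooses a stopping rule, the attacker chooses a feedback strategy, and the game ends at the first alarm. We determine which biases the attacker can reach by then, as $B\to\infty$.

\emph{Key insight.} Feedback lets the attacker wait for lucky noise, but almost all of its attempts fail, and each failure must be undone unnoticed. Under a symmetric rate limit, retreating from a bias reveals as much evidence as reaching it. This limits the luck that the attacker can use. If some amount of adverse noise would expose the retreat, then that noise occurs long before a larger amount of favorable noise does. Imposing this limit at every point of the advance gives a one-dimensional variational problem in which the system no longer appears, and we solve it in closed form.

\emph{Contributions.} The following hold as $B\to\infty$, for Gaussian noise, a symmetric rate limit, and an anchored signature with fading memory (Assumptions~\ref{as:anchor} and~\ref{as:fade}).
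\begin{enumerate}
\item \emph{The threshold} (Theorem~\ref{thm:main}). The critical evidence is asymptotic to $\log B$ for open-loop attackers, $\frac12(1+\sqrt2)^{\sqrt2}\log B$ for feedback attackers, and $4\log B$ for attackers that know the noise in advance.
\item \emph{The attacker.} Below the feedback threshold, a strategy of advance and retreat wins against every detector that meets the false-alarm constraint.
\item \emph{The defender.} Above each threshold, a chi-squared test on the last $2\lceil\sqrt{\log B}\rceil$ innovations wins. It needs no knowledge of the signature, the rate limit or the attacker's target.
\item \emph{Protection levels and audits.} We obtain the optimal protection level of anchored linear systems, and the threshold above which audits can be dropped.
\end{enumerate}

\emph{Related work.} The threshold $\log B$ is that of quickest change detection~\cite{lorden,lai}, including growing signals~\cite{liang}. Our open-loop constant is the expected counterpart of those results, and the main new statement concerns feedback. Covert adversaries whose post-change law approaches the nominal one are studied in~\cite{ramtin}. In fixed-horizon tests between convex classes, adaptivity does not change the error exponent~\cite{brandao}. It matters here because the attacker can abandon an attempt and start another. KL-constrained or KL-penalized attacks, including adaptive ones, are optimized in~\cite{bai,zhou}. Stealthy reachable sets and worst-case biases are computed in~\cite{mo,murguia,tunga} for prescribed detectors, among them the windowed chi-squared test, whereas we optimize over all detectors. Baweja~\cite{baweja} gives a timing protection level conditional on detection by a separate monitor.

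We borrow several ideas. Hiding in a random time slot comes from covert communication~\cite{bash}. The truncated second moment, and the two-branch exponent~\eqref{eq:Omega} that it produces, come from sparse mixture detection~\cite{ingster,donoho}. The constant $4$ is a form of the sign reversal of innovations in~\cite{guo}, and the use of an energy test as a universal test follows Hoeffding~\cite{hoeffding}.

\subsection{Notation and conventions}

We write $|\cdot|$ for the Euclidean norm, $(t)_+=\max\{t,0\}$, and $\Phi$ for the standard normal distribution function. The \emph{energy} of a finite sequence of vectors $(v_k)$ is $\frac12\sum_k|v_k|^2$. Its square root, the \emph{root energy}, obeys the triangle inequality. Throughout,
\[
h=\log B,\qquad w=\lceil\sqrt h\,\rceil .
\]
The symbols $O$ and $o$ refer to $B\to\infty$. They are uniform once the model constants $m,C,\varrho$ and the auxiliary parameters of a proof are fixed, and in proofs $B$ is taken sufficiently large. We use two standard facts~\cite{blm,tsybakov}.
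\begin{enumerate}
\item[(F1)] \emph{Gaussian tails.} Let $t\ge0$. The root energy of an $\N(0,I_r)$ vector exceeds $\sqrt{r/2}+t$ with probability at most $e^{-t^2}$. Also $\Phi(-\sqrt2t)\le e^{-t^2}$ and $\Phi(\sqrt2t+1)-\Phi(\sqrt2t)\ge\frac13e^{-(t+1)^2}$.
\item[(F2)] \emph{Divergences.} The total variation distance $\TV$ is at most the square root of the KL divergence, and at most the square root of the $\chi^2$ divergence. The quantity $1+\chi^2$ is multiplicative over product laws.
\end{enumerate}

\section{The Sequential Inspection Game}\label{sec:game}

The biases of $n$ clocks form a vector in a closed set $\X\subseteq\R^n$ that is star-shaped about $0$. The rate limit is the unit ball of a norm $\|\cdot\|$. A \emph{path} is a finite sequence in $\X$ whose consecutive points are at distance at most $1$. A \emph{profile} is a sequence $(\tau_k)_{k\in\mathbb Z}$ with the same property and with $\tau_k=0$ for $k\le0$. In~\cite{pz}, $\|x\|=\max_i|x_i|/\Delta$.

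\begin{definition}[Sequential inspection game]\label{def:game}
Fix $B>1$.
\begin{enumerate}
\item \emph{Record.} In frame $k\ge1$ the defender observes
\begin{equation}\label{eq:record}
Z_k=g(\tau_k)+b_k+\varepsilon_k\in\R^m,
\end{equation}
where the $\varepsilon_k$ are independent $\N(0,I_m)$ vectors. The \emph{signature} $g(\tau_k)+b_k$ has a static part $g:\X\to\R^m$ and a transient $b_k=b(\tau_k,\tau_{k-1},\dots)$, with $b$ Borel. Both vanish on the zero profile, under which the law of the record is $\Pb_0$.
\item \emph{Defender's action.} A \emph{detector} is a stopping time $T$ of the record, possibly with private randomization. It is \emph{calibrated} if $\Pb_0(T\le k)\le k/B$ for all $k\ge0$.
\item \emph{Attacker's action.} The attacker draws a private random seed and produces a profile. It is \emph{open loop} if $\tau_k$ is a measurable function of the seed alone. It has \emph{feedback} if $\tau_k$ may also depend on $Z_1,\dots,Z_{k-1}$. It is \emph{clairvoyant} if $\tau_k$ may depend on the seed and the entire noise sequence.
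\item \emph{Outcome.} The game ends at frame $T$. The attacker wins if it has reached an unsafe bias by then.
\end{enumerate}
\end{definition}

Fix constants $C\ge1$ and $\varrho\in(0,1)$.

\begin{assumption}[Anchoring]\label{as:anchor}
For all $x,x'\in\X$, $|g(x)|\ge\|x\|/C$ and $|g(x)-g(x')|\le C\|x-x'\|$.
\end{assumption}

\begin{assumption}[Fading memory]\label{as:fade}
Every profile has $|b_k|\le C$. If two profiles agree in frames $k-j+1,\dots,k$, where $j\ge1$, their transients in frame $k$ differ by at most $C\varrho^j$.
\end{assumption}

\begin{definition}[Evidence of a bias]
The \emph{cost} of a path $(x_k)$ is the energy of $(g(x_k))$. The \emph{evidence} $\Ev(x)$ is the infimum of the costs of the paths from $0$ to $x$.
\end{definition}

Apart from the transient, the cost of a path is the KL divergence of the open-loop attack that follows it. The function $\Ev$ is Borel, because its version for each fixed path length is lower semicontinuous.

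The \emph{windowed chi-squared detector} $T_B$ stops at the first frame in which the energy of the last $2w$ records (of all records, if there are fewer) is at least
\[
H=\big(\sqrt h+\sqrt{mw}\big)^2=h+o(h).
\]
By (F1) and a union bound, $T_B$ is calibrated.

\begin{theorem}[The price of feedback]\label{thm:main}
Let Assumptions~\ref{as:anchor} and~\ref{as:fade} hold, and put
\[
\kappa=\tfrac12\big(1+\sqrt2\big)^{\sqrt2}\approx1.739 .
\]
Let $\kappa_*=1$, $\kappa$ or $4$ for the class of open-loop, feedback or clairvoyant attackers, respectively. For every $\eta\in(0,1)$ there are $c>0$ and $B_0$, depending only on $\eta,m,C,\varrho$, such that the following hold for $B\ge B_0$.
\begin{enumerate}
\item[(a)] \emph{One detector suffices.} Every attacker in the class has
\[
\Pb\big(\Ev(\tau_k)>(\kappa_*+\eta)h\text{ for some }k\le T_B\big)\le B^{-c}.
\]
\item[(b)] \emph{No detector does better.} For every $x\in\X$ with $\Ev(x)\le(\kappa_*-\eta)h$, there is an attacker in the class such that, for every calibrated detector $T$,
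\[
\Pb\big(\tau_k=x\text{ for some }k<T\big)\ge1-B^{-c}.
\]
\end{enumerate}
\end{theorem}

\inwords The reachable set is a sublevel set of the evidence, and the attacker's information fixes only the level. Evidence thus remains the right criterion against feedback, but its threshold must be raised by about $74\%$.

\subsection{Remarks on the game}

\emph{Modeling choices.} Calibration is the false-alarm guarantee of~\cite[Prop.~2(b)]{pz}. The horizon in part~(a) is unlimited. The attacker in part~(b) does not depend on the detector, so the defender may know its strategy and test for it with unlimited memory. The set $\X$ need not be convex: it may consist of the biases that affect at most a given number of clocks.

\emph{Roadmap.} Section~\ref{sec:model} verifies the assumptions for linear systems. Section~\ref{sec:evidence} solves the variational problem. Sections~\ref{sec:attacker} and~\ref{sec:defender} prove parts~(b) and~(a), and Section~\ref{sec:case} applies them.

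\section{The Model Behind the Game}\label{sec:model}

Consider a time-invariant linear Gaussian plant whose measurements depend linearly on the current bias and finitely many past ones. Suppose that its Kalman filter is stable and in steady state. The commands are known, so their effect can be subtracted~\cite[Thm.~1(a)]{pz}. The whitened innovations carry the same information as the measurements, and they have the form
\begin{equation}\label{eq:linear}
Z_k=\sum_{j\ge0}G_j\tau_{k-j}+\varepsilon_k ,
\end{equation}
where the operator norms $\|G_j\|$ decay geometrically. Call $K=\sum_jG_j$ the \emph{static gain}.

\begin{lemma}[Linear systems]\label{lem:linear}
If $\X$ is a closed cone and $Kx\ne0$ for every nonzero $x\in\X$, then~\eqref{eq:linear} satisfies Assumptions~\ref{as:anchor} and~\ref{as:fade} with $g(x)=Kx$ and suitable $C,\varrho$.
\end{lemma}

\begin{proof}
Assumption~\ref{as:anchor} follows from compactness of the unit sphere of $\X$. The transient is $b_k=\sum_iG_i(\tau_{k-i}-\tau_k)$, so $|b_k|\le\sum_ii\|G_i\|$. For profiles that agree in the last $j$ frames, the transients differ by at most $2\sum_{i\ge j}i\|G_i\|$.
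\end{proof}

\emph{Why anchoring is needed.} Suppose that $Kx=0$ for a unit vector $x$ in the cone $\X$. Let $\delta>0$ be small and $N=\lfloor\delta B\rfloor$. The ramp $\tau_k=k\delta x/\sqrt N$ has a signature of size $O(\delta/\sqrt N)$, hence KL divergence $O(\delta^2)$ over $N$ frames. By (F2), a calibrated detector stops it with probability $O(\delta)$, although it reaches a bias of order $\sqrt B$. This is the square-root regime of~\cite{ramtin}.

\section{The Evidence of Advance and Retreat}\label{sec:evidence}

\subsection{Retreat costs as much as advance}

Since a path can be reversed, its two endpoints $x,x'$ satisfy
\begin{equation}\label{eq:reverse}
|\Ev(x)-\Ev(x')|\le\text{cost of the path}.
\end{equation}
For a single step from $x$ to $x'$, we have $\Ev(x')\le\Ev(x)+\frac12|g(x')|^2$. Put
\[
D=C^5\big(1+\sqrt{20h/w}\big)^3=O(h^{3/4}).
\]

\begin{lemma}[Paths]\label{lem:paths}
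Let Assumption~\ref{as:anchor} hold and let $B$ be large.
\begin{enumerate}
\item[(a)] $|g(x)|^3/(16C)\le\Ev(x)\le C^5(1+|g(x)|)^3$.
\item[(b)] A path of $w$ points with cost at most $10h$ contains a point of evidence at most $D$. Every path of $w$ points that starts or ends at $x$ costs at least $\min\{\Ev(x),10h\}-D$.
\item[(c)] If $\Ev(x)\le5h$, some path from $0$ to $x$ has at most $2w$ steps, cost at most $\Ev(x)+D+1$, and $|g|=O(h^{1/3})$ throughout.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The straight ramp to $x$ has $\lceil\|x\|\rceil\le C(1+|g(x)|)$ steps, on which $|g|\le C^2|g(x)|$. This gives the upper bound. Every path from $0$ to $x$ ends with at least $|g(x)|/(2C)$ points at which $|g|\ge|g(x)|/2$. This gives the lower bound.

(b) Some point of the path has $|g|^2\le20h/w$, and (a) applies to it. The second claim then follows from~\eqref{eq:reverse}.

(c) Take a path of cost at most $\Ev(x)+1$. If it has more than $w$ steps, one of its last $w$ points has $|g|^2\le20h/w$. Replace the part before that point by a straight ramp, which has $O(h^{1/4})$ steps and costs at most $D$. Every point of the new path has evidence at most $6h$, so (a) bounds $|g|$.
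\end{proof}

\subsection{The best schedule of luck}

Measure the progress of an advance by the evidence $y\in[0,E]$ accumulated so far. A \emph{schedule} is a measurable function $\theta:[0,E]\to[0,1]$, which gives the fraction of the signature that the noise is to cancel. Let
\[
J(y)=\int_0^y(1-\theta)^2,\qquad R(y)=\int_y^E\theta^2 .
\]
Thus $J$ is the energy already shown to the defender, and $R$ is the noise energy still needed. For $d,R\ge0$, define
\begin{equation}\label{eq:Omega}
\Omega(d,R)=2d+2R-\big(\sqrt d-\sqrt R\big)_+^2 .
\end{equation}
This equals $(\sqrt d+\sqrt R)^2$ for $R\le d$ and $2(d+R)$ for $R\ge d$. It is continuous, nondecreasing in each argument, and homogeneous of degree one.

\begin{lemma}[An extremal schedule]\label{lem:star}
Let $y_0=1/(2\kappa)$. There is a continuous nonincreasing schedule $\theta^\star$ on $[0,1]$ whose functions $J^\star,R^\star$ satisfy $R^\star(0)=1/\kappa$ and
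\begin{equation}\label{eq:star}
J^\star(y)+\Omega\big(y,R^\star(y)\big)=2/\kappa\qquad(0\le y\le1).
\end{equation}
It equals $1$ on $[0,y_0]$. On $[y_0,1)$ it is positive and continuously differentiable, and $0<R^\star(y)\le y$ there.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $\alpha=2-u^2$, $\beta=2-2u+u^2$ and
\[
\psi=\Big(\frac{\sqrt2-u}{\sqrt2+u}\Big)^{1/\sqrt2}.
\]
Then $\psi'=-2\psi/\alpha$, $\psi(0)=1$ and $\psi(1)=y_0$. Set
\[
y=\frac{\alpha\psi}{\beta},\quad j=\frac{4\psi}{\alpha\beta},\quad r=\frac{u^4\psi}{\alpha\beta},\quad \vartheta=\frac{u(2-u)}{\alpha}.
\]
Differentiating in $u$, and using $\alpha\beta+u^2(1-u)^2=(2-u)^2$ for $r'$, gives
\begin{align*}
y'&=-4u\psi/\beta^2,\qquad \vartheta'=2\beta/\alpha^2,\\
j'&=16u(1-u)^2\psi/(\alpha\beta)^2=-(1-\vartheta)^2y',\\
r'&=4u^3(2-u)^2\psi/(\alpha\beta)^2=-\vartheta^2y'.
\end{align*}
As $u$ decreases from $1$ to $0$, the tuple $(y,j,r,\vartheta)$ moves from $(y_0,4y_0,y_0,1)$ to $(1,1,0,0)$, with $y$ increasing and $\vartheta$ decreasing. Define $\theta^\star(y(u))=\vartheta(u)$, and $\theta^\star=1$ on $[0,y_0]$.

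On $[y_0,1]$ we obtain $J^\star=4y_0-j$ and $R^\star=r$. Here $r\le y$ because $u^2\le\alpha$, and $\sqrt y+\sqrt r=\sqrt j$ because $\alpha+u^2=2$. Hence $J^\star+\Omega=4y_0=2/\kappa$. On $[0,y_0]$ we have $J^\star=0$ and $R^\star=2y_0-y\ge y$, so $\Omega=4y_0$ again.
\end{proof}

\begin{lemma}[No schedule does better]\label{lem:opt}
\mbox{}
\begin{enumerate}
\item[(a)] Every schedule on $[0,1]$ satisfies
\[
\max_{0\le y\le1}\Big\{J(y)+\big(\sqrt y+\sqrt{R(y)}\big)^2\Big\}\ge2/\kappa .
\]
\item[(b)] Let $A>0$ and $\delta\ge0$. Suppose that a schedule on $[0,E]$ has $J(E)\le A$ and, for all $y$,
\[
\sqrt{R(y)}\le\big(\sqrt{A-J(y)}-\sqrt y\big)_++\delta\sqrt A .
\]
Then $E\le\kappa(1+3\delta)^2A$.
\end{enumerate}
\end{lemma}

\inwords The expression in (a) is the energy that a short window sees if the attacker retreats at $y$ and meets adverse noise of energy $R(y)$. The expression in~\eqref{eq:star} is at least as large, and it also controls what a detector can learn by counting many failed attempts. The two have the same minimax value, which is why long memory does not help the defender.

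\begin{proof}
(a) Suppose that the maximum is below $2/\kappa$. Put $f=\theta-\theta^\star$, and for $y\in[y_0,1]$ let
\[
F_1(y)=\int_{y_0}^y(1-\theta^\star)f,\qquad F_2(y)=\int_y^1\theta^\star f .
\]
Convexity of the square gives $J\ge J^\star-2F_1$. For $y<1$, the Cauchy--Schwarz inequality gives $\sqrt R\ge\sqrt{R^\star}+F_2/\sqrt{R^\star}$. With $\mu=1+\sqrt{y/R^\star}$, convexity of the square and~\eqref{eq:star} then yield
\[
J+\big(\sqrt y+\sqrt R\big)^2\ge2/\kappa-2F_1+2\mu F_2 .
\]
Hence $F_1>\mu F_2$ on $[y_0,1)$. At $y=1$ we have $J(1)+1\ge2/\kappa-2F_1(1)$, so $F_1(1)>0$.

On $[y_0,1)$, let $\lambda=(1-\theta^\star)/\theta^\star$, which is nondecreasing and vanishes at $y_0$, and let $\Psi=F_1+\lambda F_2$. Then $\Psi(y_0)=0$ and $\Psi\ge(\lambda+\mu)F_2$. Since $F_1'+\lambda F_2'=0$, almost everywhere
\[
\Psi'=\lambda'F_2\le\frac{\lambda'}{\lambda+\mu}\,\Psi .
\]
The coefficient is locally bounded, so Gr\"onwall's inequality gives $\Psi\le0$ on $[y_0,1)$. Because $\theta^\star$ is nonincreasing and $|f|\le1$, we have $|\lambda F_2|\le1-y$. Letting $y\to1$ gives $F_1(1)\le0$, a contradiction.

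(b) By scaling, take $A=1$. If $J(E)+E\le1$, the claim is clear. Otherwise let $y_1\in(0,E)$ solve $J(y_1)+y_1=1$. For $y\le y_1$, the hypothesis reads $\sqrt y+\sqrt R\le\sqrt{1-J}+\delta$, so
\[
J+\big(\sqrt y+\sqrt R\big)^2\le(1+\delta)^2 .
\]
Restricting $\theta$ to $[0,y_1]$ only decreases $R$. Part (a), rescaled, therefore gives $y_1\le\frac\kappa2(1+\delta)^2$. On $[y_1,E]$, apply Minkowski's inequality to $1=(1-\theta)+\theta$:
\[
\sqrt{E-y_1}\le\sqrt{1-J(y_1)}+\sqrt{R(y_1)}\le\sqrt{y_1}+\delta .
\]
Thus $E\le2(\sqrt{y_1}+\delta)^2\le\kappa(1+3\delta)^2$.
\end{proof}

\section{The Attacker's Best Response}\label{sec:attacker}

We prove Theorem~\ref{thm:main}(b). Fix a target $x\ne0$ and a path $0=x_0,\dots,x_N=x$ from Lemma~\ref{lem:paths}(c). Then $N\le2w$, and its cost $E$ is at most $(\kappa_*-\eta/2)h$.

\subsection{Hiding many attempts}

Divide time into \emph{slots} of $\ell=8w+\lceil h/\log(1/\varrho)\rceil$ frames. An \emph{attempt} is a rule for moving the bias in one slot. It starts from $0$ and, within $4w$ frames, either arrives at $x$ or returns to $0$ and stays there. We require that the rule use only the past record of the slot, or else that a failed attempt never move the bias.

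The \emph{ideal law} $\Qb$ of an attempt is the law of the record of one slot when the earlier profile is zero and the signature is switched off after arrival. Switching it off is only a device of the proof, since later frames cannot affect the outcome. Let $p$ be the probability of arrival, and write $\Pb_0$ also for the unattacked law of a slot.

\begin{lemma}[Hiding]\label{lem:hide}
Let $\delta\in(0,\frac14)$ and $p\ge B^{-1+2\delta}$. Suppose that some law $\tilde\Qb$ satisfies
\begin{equation}\label{eq:hide}
\begin{aligned}
\TV(\Qb,\tilde\Qb)&\le B^{-\delta+o(1)}p,\\
\chi^2(\tilde\Qb\Vert\Pb_0)&\le B^{1-4\delta+o(1)}p^2 .
\end{aligned}
\end{equation}
Then there is an attacker that repeats the attempt in random slots and, against every calibrated detector, reaches $x$ before the alarm with probability at least $1-B^{-\delta/2+o(1)}$.
\end{lemma}

\begin{proof}
Use $n_s=\lfloor B^{1-\delta}/\ell\rfloor$ slots. In each, make an attempt independently with probability $q=B^{\delta/2}/(n_sp)\le1$. Consider first the ideal process, whose slots are independent with law $(1-q)\Pb_0+q\Qb$. Replacing $\Qb$ by $\tilde\Qb$ and using (F2), its total variation distance from pure noise is at most
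\[
n_sq\,\TV(\Qb,\tilde\Qb)+\sqrt{e^{n_sq^2\chi^2(\tilde\Qb\Vert\Pb_0)}-1}\le B^{-\delta/2+o(1)}.
\]
On pure noise, a calibrated detector stops within these slots with probability at most $B^{-\delta}$. No attempt arrives with probability at most $e^{-n_sqp}=\exp(-B^{\delta/2})$. This proves the claim for the ideal process.

Up to the first arrival, the real process differs only by the transients of earlier failed attempts. If those attempts never move the bias, there is no difference. Otherwise the bias is the same function of the coin tosses and the past record in both processes. By Assumption~\ref{as:fade}, the conditional means of each record then differ by at most $C\varrho^{\ell-8w}\le C/B$. By the chain rule, the KL divergence between the two processes, stopped at the first arrival or at the end of the last slot, is at most $n_s\ell C^2/(2B^2)=O(1/B)$. Now apply (F2).
\end{proof}

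For a set $\G$ of records of a slot, take $\tilde\Qb=\Qb(\cdot\cap\G)+\Qb(\G^c)\Pb_0$. With $\Lambda=d\Qb/d\Pb_0$, its $\chi^2$ divergence is the variance of $\Lambda\mathbf 1_\G$ under $\Pb_0$. Hence
\begin{equation}\label{eq:trunc}
\TV(\Qb,\tilde\Qb)\le\Qb(\G^c),\quad\chi^2(\tilde\Qb\Vert\Pb_0)\le\Ex_\Qb[\Lambda\mathbf 1_\G].
\end{equation}
For $\xi\sim\N(0,1)$ and $d,R\ge0$, (F1) also gives
\begin{equation}\label{eq:moment}
\begin{aligned}
\Ex\big[e^{d+\sqrt{2d}\,\xi}\mathbf 1_{\xi\le\sqrt{2R}}\big]&=e^{2d}\,\Phi\big(\sqrt{2R}-\sqrt{2d}\big)\\
&\le e^{\Omega(d,R)-2R}.
\end{aligned}
\end{equation}

\subsection{Warm-up: no information and full information}

Let $v$ be the signature of the whole path, and let $d=\frac12|v|^2$. The transient has root energy $O(\sqrt w)$, so $d=E+o(h)$. Let $\xi=\langle v,\varepsilon\rangle/|v|$, with any unit vector in place of $v/|v|$ if $v=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), open loop]
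The attempt follows the path, so $p=1$ and $\Lambda=e^{d+\sqrt{2d}\xi}$. Take $\G=\{\xi\le\sqrt{2\delta h}\}$. Then $\Qb(\G^c)\le B^{-\delta}$, and $\Ex_\Qb[\Lambda\mathbf 1_\G]\le e^{\Omega(d,\delta h)}$ by~\eqref{eq:moment}. Since $d\le(1-\eta/2+o(1))h$ and $\Omega(d,0)=d$, the exponent is at most $(1-4\delta)h$ for small $\delta$. Apply~\eqref{eq:trunc} and Lemma~\ref{lem:hide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), clairvoyant]
The attempt follows the path if the noise lies in $S=\{\xi+|v|/2\in[-1,0]\}$, and otherwise does nothing. By (F1), $p\ge e^{-d/4-o(h)}\ge B^{-1+\eta/8-o(1)}$. The likelihood ratio is
\[
\Lambda(z)=1-\mathbf 1_S(z)+\mathbf 1_S(z-v)\,e^{\langle v,z\rangle-d}.
\]
When $z-v\in S$, the exponent is nonpositive. Thus $\Lambda-1$ is the difference of two functions with values in $[0,1]$ and $\Pb_0$-mean $p$, and $\chi^2(\Qb\Vert\Pb_0)\le2p$. Lemma~\ref{lem:hide} applies with $\tilde\Qb=\Qb$ and $\delta=\eta/32$.
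\end{proof}

\subsection{Advance, check and retreat}

The feedback attacker spends the first half of the cost $E$ only while the noise follows the schedule $\theta^\star$. It then commits to the second half.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), feedback]
If $E\le h/2$, the open-loop attack suffices. Otherwise put $L=E/2\in[h/4,h]$. By~\eqref{eq:star},
\[
L\big[J^\star(y)+\Omega(y,R^\star(y))\big]=E/\kappa\le\big(1-\tfrac{\eta}{2\kappa}\big)h .
\]
By uniform continuity, there are an integer $M$ and $\delta\in(0,\frac18)$, depending only on $\eta$, such that for all $y\in[0,1]$,
\begin{equation}\label{eq:slack}
L\big[J^\star(y)+\Omega\big(y+\tfrac2M,R^\star(y)+4\delta\big)\big]\le(1-4\delta)h .
\end{equation}

\emph{The attempt.} For $i=1,\dots,M$, stage $i$ ends at the first step at which the accumulated cost of the path reaches $iL/M$. Let $v_i$ be the signature of the advance during stage $i$, extended by zero to the other frames. Each step costs $O(h^{2/3})$, so $d_i=\frac12|v_i|^2=L/M+o(h)$. Put $t_i=(i-1)/M$ for $i\le M+1$, and let $\theta_i$ be the mean of $\theta^\star$ on $[t_i,t_{i+1}]$.

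After stage $i$, the attacker computes
\[
\xi_i=\langle v_i,Z-v_i\rangle/|v_i| .
\]
The check is \emph{passed} if $\xi_i+\theta_i|v_i|\in[-1,0]$. At the first failed check, the attacker retraces its path to $0$. If all $M$ checks are passed, it continues to $x$.

\emph{The branches.} Let $\Gamma_i$ be the set of records that pass checks $1,\dots,i-1$, and let $\Gamma_{M+2}=\emptyset$. Branch $i\in\{1,\dots,M+1\}$ is the set $\Gamma_i\setminus\Gamma_{i+1}$. On it, the signature is a fixed vector $v_1+\dots+v_{i-1}+v_i'$, where $v_i'$ is supported after stage $i-1$. So $\Qb$ agrees on that branch with the Gaussian shift $\Qb_i$ of $\Pb_0$ by this vector.

For $i\le M$, the vector $v_i'$ comes from one stage, a retreat through $i$ stages, and a geometrically decaying transient. For $i=M+1$, it comes from the second half of the advance. In both cases,
\[
d_i'=\tfrac12|v_i'|^2\le L(t_i+2/M)+o(h).
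\]
Define
\[
J_i=\sum_{j<i}(1-\theta_j)^2d_j,\qquad R_i=\sum_{j=i}^M\theta_j^2d_j,\qquad I=R_1 .
\]
Jensen's inequality gives $J_i\le LJ^\star(t_i)+o(h)$ and $R_i\le LR^\star(t_i)+o(h)$. Since $\delta h\le4\delta L$, \eqref{eq:slack} implies
\begin{equation}\label{eq:branch}
J_i+\Omega(d_i',R_i+\delta h)\le(1-4\delta)h+o(h).
\end{equation}
Moreover $I\le L/\kappa+o(h)\le h/2$.

\emph{The estimates.} Let $\xi_i'=\langle v_i',Z-v_i'\rangle/|v_i'|$. Under $\Qb_i$, the variables $\xi_1,\dots,\xi_{i-1},\xi_i'$ are independent and standard normal, because they involve disjoint frames. By (F1),
\[
\Qb_i(\Gamma_i)\le e^{-(I-R_i)},\qquad p=\Qb_{M+1}(\Gamma_{M+1})\ge e^{-I-o(h)} .
\]
In particular $p\ge B^{-1+2\delta}$. Let $\G$ consist, on each branch $i$, of the records with $\xi_i'\le\sqrt{2(R_i+\delta h)}$. Then
\[
\Qb(\G^c)\le\sum_ie^{-(I-R_i)}e^{-R_i-\delta h}\le B^{-\delta+o(1)}p .
\]
On branch $i$, each passed check has $\xi_j\le-\theta_j\sqrt{2d_j}$. Using $1-2\theta_j=(1-\theta_j)^2-\theta_j^2$, we get
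\begin{align*}
\log\Lambda&=\sum_{j<i}\big(d_j+\sqrt{2d_j}\,\xi_j\big)+d_i'+\sqrt{2d_i'}\,\xi_i'\\
&\le J_i-(I-R_i)+d_i'+\sqrt{2d_i'}\,\xi_i' .
\end{align*}
Integrate the exponential of this bound under $\Qb_i$, over the records in $\Gamma_i$ that obey the truncation of $\xi_i'$. By independence, \eqref{eq:moment} and~\eqref{eq:branch},
\[
\Ex_\Qb[\Lambda\mathbf 1_\G]\le\sum_ie^{J_i+\Omega(d_i',R_i+\delta h)-2I}\le B^{1-4\delta+o(1)}p^2 .
\]
By~\eqref{eq:trunc}, condition~\eqref{eq:hide} holds, and Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\section{The Defender's Detector}\label{sec:defender}

We prove Theorem~\ref{thm:main}(a). In this section $T=T_B$ and $e_k=\Ev(\tau_k)$.

\subsection{An uncaught attacker cannot be too lucky}

For $t\ge1$, let $U_t$ be the energy of $Z_{t-w},\dots,Z_{t-1}$, omitting nonpositive frames. Let $V_t$ be the energy of $\varepsilon_t,\dots,\varepsilon_{t+w-1}$. Define the \emph{margin}
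\[
a_t=\Big(\sqrt{(H-U_t)_+}-\sqrt{e_t}\Big)_+ .
\]

\begin{lemma}[Luck is bounded by the margin]\label{lem:luck}
Let Assumptions~\ref{as:anchor} and~\ref{as:fade} hold and let $\delta>0$. For large $B$, every feedback attacker has
\[
\Pb\big(\sqrt{V_t}>a_t+\delta\sqrt h\text{ for some }t\le T\big)\le3wB^{-\delta^2/4}.
\]
\end{lemma}

\inwords Noise of root energy about $a_t$ can force an alarm, whatever the attacker does next. Noise of larger root energy is much rarer. Since the game contains only one alarm, the larger noise is unlikely to appear at all, however long the game lasts.

\begin{proof}
Let $\F_t$ be generated by the seed and $\varepsilon_1,\dots,\varepsilon_{t-1}$. Then $\tau_t$, $a_t$ and the event $\{t\le T\}$ are $\F_t$-measurable. Put $q=(\min\{e_t,H\}-D)_+$. By Lemma~\ref{lem:paths}(b), the path $\tau_t,\dots,\tau_{t+w-1}$ costs at least $q$.

We choose $\F_j$-measurable vectors $\nu_j$, for $t\le j<t+w$, with
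\[
\sum_j|\nu_j|^2=1,\qquad\sum_j\langle\nu_j,g(\tau_j)\rangle\ge\sqrt{2q}.
\]
If $q>0$, take $\nu_j=\alpha_jg(\tau_j)/\sqrt{2q}$, where $\alpha_j\in[0,1]$ is the largest value that keeps the running sum of the $|\nu_j|^2$ at most $1$. This sum reaches $1$, and the second property follows from $\alpha_j\ge\alpha_j^2$. If $q=0$, take a unit vector $\nu_t$ with $\langle\nu_t,g(\tau_t)\rangle\ge0$ and set the others to zero.

Given $\F_t$, the variable $\xi=\sum_j\langle\nu_j,\varepsilon_j\rangle$ is standard normal. Indeed, for real $s$, the partial products of $\exp(\mathrm is\langle\nu_j,\varepsilon_j\rangle+s^2|\nu_j|^2/2)$ form a bounded martingale, so $\Ex[e^{\mathrm is\xi}\mid\F_t]=e^{-s^2/2}$.

By the Cauchy--Schwarz inequality, the root energy of $Z_t,\dots,Z_{t+w-1}$ is at least $\sqrt q-C\sqrt w+\xi/\sqrt2$. Put $r=\sqrt D+C\sqrt w=o(\sqrt h)$. If $\xi/\sqrt2\ge a_t+r$, this root energy is at least $\sqrt{(H-U_t)_+}$. The window ending at frame $t+w-1$ then has energy at least $H$. By (F1),
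\[
\Pb(T<t+w\mid\F_t)\ge\tfrac13e^{-(a_t+r+1)^2}.
\]
For large $B$, $r+1+\sqrt{mw/2}\le\delta\sqrt h/2$. Hence (F1) also gives
\begin{align*}
\Pb\big(\sqrt{V_t}>a_t+\delta\sqrt h\mid\F_t\big)&\le e^{-(a_t+r+1+\delta\sqrt h/2)^2}\\
&\le3B^{-\delta^2/4}\,\Pb(T<t+w\mid\F_t).
\end{align*}
Multiply by $\mathbf 1_{t\le T}$, take expectations, and sum over $t$. The claim follows from $\sum_t\mathbf 1_{t\le T<t+w}\le w$.
\end{proof}

\subsection{From luck to bias}

Let $N$ be the first frame with $e_N>(\kappa_*+\eta)h$. We must bound the probability that $N$ is finite and $N\le T$. By Lemma~\ref{lem:paths}(a) and Assumption~\ref{as:anchor}, $|g(\tau_k)|=O(h^{1/3})$ for $k\le N$. Therefore
\begin{equation}\label{eq:last}
e_{N-1}\ge(\kappa_*+\eta)h-O(h^{2/3}).
\end{equation}
Let $W$ be the set of positive frames among $N-w,\dots,N-1$, and let $V$ be the energy of the noise in $W$. If $N\le T$, the record has energy below $H$ in $W$. By~\eqref{eq:record}, the cost $Q$ of the path $\tau_{N-w},\dots,\tau_{N-1}$ then satisfies
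\begin{equation}\label{eq:triangle}
\sqrt{(\kappa_*+\eta)h-o(h)}\le\sqrt Q\le\sqrt H+\sqrt V+C\sqrt w ,
\end{equation}
where the first inequality comes from~\eqref{eq:last} and Lemma~\ref{lem:paths}(b).

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), feedback]
Choose $\delta\in(0,1)$ with $\kappa(1+6\delta)^2<\kappa+\eta$. Work outside the exceptional event of Lemma~\ref{lem:luck}, and suppose that $N$ is finite and $N\le T$. We derive a contradiction.

We have $\sqrt V\le\sqrt H+\delta\sqrt h$, so $Q\le10h$ by~\eqref{eq:triangle}. By Lemma~\ref{lem:paths}(b), some frame $\sigma$ with $\max\{0,N-w\}\le\sigma<N$ has $e_\sigma\le D$. For $\sigma\le k<N$, put
\[
L_k=\max_{\sigma\le j\le k}e_j-e_\sigma,\qquad E=L_{N-1}.
\]
By~\eqref{eq:last}, $E\ge(\kappa+\eta)h-o(h)$. With $\tilde\varepsilon_k=\varepsilon_k+b_k$,
\[
L_k-L_{k-1}\le\tfrac12|g(\tau_k)|^2\le\tfrac12\big(|Z_k|+|\tilde\varepsilon_k|\big)^2 .
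\]
Define a schedule on $[0,E]$ by $\theta=|\tilde\varepsilon_k|/(|Z_k|+|\tilde\varepsilon_k|)$ on each nonempty interval $(L_{k-1},L_k]$. On that interval, the integral of $(1-\theta)^2$ is at most $\frac12|Z_k|^2$, and the integral of $\theta^2$ is at most $\frac12|\tilde\varepsilon_k|^2$. In particular $J(E)\le H$.

Let $y\in(L_{k-1},L_k]$. Then $e_k\ge y$. The interval has length $O(h^{2/3})$, and fewer than $w$ frames lie strictly between $\sigma$ and $N$. Hence
\[
J(y)\le U_k+O(h^{2/3}),\qquad\sqrt{R(y)}\le\sqrt{V_k}+C\sqrt w .
\]
So there is $A=H+O(h^{2/3})$, with $A\ge H$, such that $H-U_k\le A-J(y)$ for all these $y$ and $k$. Since $k\le T$, we have $\sqrt{V_k}\le a_k+\delta\sqrt h$, and thus
\[
\sqrt{R(y)}\le\big(\sqrt{A-J(y)}-\sqrt y\big)_++2\delta\sqrt A .
\]
This extends to $y=0$ by continuity. Lemma~\ref{lem:opt}(b) gives $E\le\kappa(1+6\delta)^2(h+o(h))$, which contradicts the lower bound on $E$.
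\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), open loop]
Condition on the seed. Then $N$ and $W$ are fixed. If $N$ is finite and $N\le T$, then~\eqref{eq:triangle} gives $\sqrt V\ge(\sqrt{1+\eta}-1-o(1))\sqrt h$. By (F1), this has probability at most $B^{-c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), clairvoyant]
Let $\delta=\eta/7$ and $n_0=\lceil B^{1+2\delta}\rceil$. By (F1), two things hold with probability at least $1-B^{-\delta+o(1)}$. First, some frame $k_0\le n_0$ has $\frac12|\varepsilon_{k_0}|^2\ge(1+\delta)h$. Second, $V_t\le(1+3\delta)h$ for all $t\le n_0$.

On this event, suppose that $N$ is finite and $N\le T$. If $k_0<N$, the signature in frame $k_0$ has size $O(h^{1/3})$, so $T\le k_0<N$, which is impossible. Hence $N\le n_0$ and $V\le(1+3\delta)h$. Now~\eqref{eq:triangle} gives $4+\eta\le4+6\delta+o(1)$, a contradiction.
\end{proof}

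\section{Case Study: Protection Levels and Audits}\label{sec:case}

\emph{Networks of clocks.} Consider~\eqref{eq:linear} with $\X=\R^n$ and $K$ injective. Let the damage $\mathsf d:\R^n\to\R$ be continuous, positively homogeneous of degree one, and positive somewhere. An example is the largest differential bias across a set of open breakers. Fix a risk $\beta\in(0,1)$. The \emph{protection level} $a^\star(B)$ of a class of attackers is the infimum of the levels $a$ for which some calibrated detector $T$ ensures
\[
\Pb\big(\mathsf d(\tau_k)\ge a\text{ for some }k\le T\big)\le\beta
\]
against the whole class. Let $\gamma$ be the infimum of $\frac12\int_0^t|Kx(s)|^2\,ds$ over all $t>0$ and all curves that are $1$-Lipschitz in $\|\cdot\|$, with $x(0)=0$ and $\mathsf d(x(t))\ge1$.

\begin{corollary}[Optimal protection level]\label{cor:level}
For such a system, $0<\gamma<\infty$, and as $B\to\infty$,
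\[
a^\star(B)\sim\big(\kappa_*\gamma^{-1}\log B\big)^{1/3}.
\]
\end{corollary}

\inwords Feedback raises the protection level by the factor $\kappa^{1/3}\approx1.20$. The monitors enter only through $\gamma$, so to first order the three classes of attackers rank anchored designs in the same way.

\begin{proof}
Let $E(a)=\inf\{\Ev(x):\mathsf d(x)\ge a\}$. A straight line shows that $\gamma<\infty$. Sampling a rescaled curve $a\,x(s/a)$ at integer times and at its endpoint gives $\limsup_{a\to\infty}E(a)/a^3\le\gamma$. Lemma~\ref{lem:paths}(a) bounds $E(a)/a^3$ away from zero, so $\gamma>0$.

Conversely, apply Lemma~\ref{lem:paths}(c) with $h$ a suitable multiple of $a^3$. It gives a path from $0$ to $\{\mathsf d\ge a\}$ with $O(a^{3/2})$ steps and cost $E(a)+o(a^3)$. Passing from the sum to the integral along its linear interpolation changes the square root of the cost by $O(a^{3/4})$. By scaling, that integral cost is at least $\gamma a^3$. Thus $E(a)\sim\gamma a^3$, and Theorem~\ref{thm:main} gives the claim.
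\end{proof}

\emph{Audits.} An exact audit, as in~\cite{pz}, reveals the bias in one frame.

\begin{corollary}[When audits can be dropped]\label{cor:audit}
Let Assumptions~\ref{as:anchor} and~\ref{as:fade} hold, let $\eta\in(0,1)$, and let $E$ be the infimum of $\Ev$ over the unsafe set, which may depend on $B$. There is $c>0$ such that, for large $B$:
\begin{enumerate}
\item[(a)] If $E>(\kappa+\eta)h$, then without audits no feedback attacker reaches the unsafe set by frame $T_B$ with probability above $B^{-c}$.
\item[(b)] If $E<(\kappa-\eta)h$, consider any announced periodic audit schedule with a period of more than $4w$ frames. Against every calibrated detector, some feedback attacker reaches the unsafe set before the alarm, with every audit up to then reading zero, with probability at least $1-B^{-c}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:main}(a). For (b), the first $8w$ frames of each slot contain $4w$ consecutive frames without an audit. Place the attempt there. The ideal slots remain independent and obey the same bounds, and after a failed attempt the bias still vanishes in the last $\ell-8w$ frames. The proof in Section~\ref{sec:attacker} therefore applies.
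\end{proof}

\emph{The trusted reference.} Take the island of~\cite{pz} with a trusted reference, no holdover checks, and only the utility clock spoofed. Its filter is stable~\cite[Lemma~2]{pz}. After shifting the frame index by one, because the frequency report involves the next bias, it has the form~\eqref{eq:linear}.

Let $\omega_0$ be the nominal angular frequency, and let $\sigma_{\theta e}^2=\sigma_\theta^2+\sigma_e^2$ be the sum of the phase-noise variances of the PMU and the reference. A constant bias $a$ has a KL divergence of $\frac12|Ka|^2$ per frame in the long run. By~\cite[Lemma~3(d)]{pz}, this rate is at least $\omega_0^2a^2/(2\sigma_{\theta e}^2)$. The explanation that shifts the initial grid phase by $-\omega_0a\sigma_e^2/\sigma_{\theta e}^2$ gives the same rate as an upper bound~\cite[Thm.~1(c)]{pz}. Hence $|K|=\omega_0/\sigma_{\theta e}$, and the clock is anchored.

The cheapest path moves at the rate limit $\Delta$, so
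\[
\Ev(a)=\frac{\omega_0^2}{2\sigma_{\theta e}^2}\sum_{j\ge0}(|a|-j\Delta)_+^2\sim\frac{\omega_0^2|a|^3}{6\Delta\sigma_{\theta e}^2}.
\]
Up to the term $j=0$, this is the lower bound of~\cite[Prop.~3(b)]{pz}. Against feedback, Corollary~\ref{cor:level} gives
\[
a^\star(B)\sim\Big(3(1+\sqrt2)^{\sqrt2}\,\frac{\Delta\,\sigma_{\theta e}^2}{\omega_0^2}\,\log B\Big)^{1/3}.
\]
Suppose that the damaging bias has evidence $s\log B$ for a fixed $s\in(1,\kappa)$. For large $B$, the open-loop criterion of~\cite{pz} then gives an infinite safe audit period. By Corollary~\ref{cor:audit}(b), a feedback attacker nevertheless wins even against audits every $4w+1$ frames.

\section{Conclusion}

For anchored clocks with Gaussian noise and a symmetric rate limit, the evidence decides the race between attack and alarm to first order in $\log B$. Feedback multiplies its threshold by $(1+\sqrt2)^{\sqrt2}/2$. The constant is the same for all such systems because retreat costs as much as advance. A chi-squared test on a short window attains it, and no calibrated detector does better.

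The results are asymptotic and give no numerical certificate at a particular $B$. For slow drags, the window covers an attack only when $B$ is very large. The theorem also does not cover clocks that are watched only by a holdover oscillator or by the island PMU of~\cite{pz}. Such clocks are not anchored, and their retreat is forced by the next audit. Their price of feedback, the lower-order terms, and heavy-tailed noise remain open.

\end{document}
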